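# Noise Level Estimation for Frequency Sparse Graph Signals from Few Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $k$ eigenvectors of an $n\times n$ Laplacian, with arbitrary frequencies and amplitudes, is observed in white Gaussian noise of unknown level $\sigma$. We study how accurately $\sigma$ can be estimated when the matrix is accessed only through $N$ exact matrix–vector products. The relevant rate is

$$\delta^*(n,k,N)=\frac1{\sqrt n}\left(1+\frac{k}{\sqrt N\,\log^{3/2}(e+k^2/N)}\right).$$

An explicit estimator has relative error $O(\delta^*)$ with probability at least $3/4$ when a fixed proportion of the spectrum is spread over $N$ bands, $k\le cN$ and $N\le cn/\log^4 n$. Conversely, suppose that $k\le 2N$ and $n\ge(2N)^A$, where $A$ is an absolute constant. Then, for every prescribed spectrum, no adaptive randomized procedure improves on this rate in the worst case over eigenbases. Where both results apply, the parametric rate is attainable exactly when $N$ is at least of order $k^2$. We also give a tuning-free estimator whose error bound requires no regularity of the spectrum.

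*Keywords:* Variance estimation; Graph signal processing; Minimax rates; Polynomial filters; Matrix–vector complexity; Quadrature

## 1. Introduction

Fourier analysis on a graph expands signals in the eigenbasis of the Laplacian $\mathcal L$ [20]. On large graphs this basis is too expensive to compute, and one works with polynomials of $\mathcal L$, which only require matrix–vector products [14]. Most denoising procedures built in this way take the noise level as an input. It therefore has to be estimated under the same computational constraint.

De Loynes, Navarro and Olivier [10] address this problem for frequency sparse signals. To avoid the bias of the quadratic estimator of [11], they split the spectrum into bands and take a median or a trimmed mean of the band energies. Their concentration bounds assume exact spectral projectors and knowledge of the bands that carry no signal. Their implementation uses Chebyshev approximations of the projectors.

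This gap cannot be closed by a sharper analysis. Fix $K$ nonzero polynomial filters of degree at most $D$. On a graph with more than $KD$ distinct eigenvalues, some eigenvalue is a root of none of them. A large multiple of the corresponding eigenvector then makes all $K$ energies arbitrarily large.

In this paper, we ask what accuracy is possible with $N$ products, uniformly over signals with $k$ frequencies. We obtain three main results.

- Replacing the band energies by the generalized eigenvalues of two small Gram matrices gives an error bound that depends on neither the amplitudes nor the separation of the frequencies (Theorem 3). With $2D$ products, the error is $O(D^{-1/2}+k/D)$ on every graph with more than $D\ge 8k$ distinct eigenvalues.
- A refinement attains the rate $\delta^*$ on spread spectra, for $k\le cN$ and $N\le cn/\log^4n$ (Theorem 5).
- For every spectrum, with $k\le2N$ and $n\ge(2N)^A$, no procedure using $N$ adaptive products has a better worst-case rate (Theorem 6).

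When the eigenbasis is known and the eigenvalues are simple, Comminges, Collier, Ndaoud and Tsybakov [9] show that the minimax rate for $k\le cn$ is

$$n^{-1/2}+\frac{k}{n\log(e+k^2/n)}.$$

The parametric rate then persists up to $k\asymp\sqrt n$. Under the assumptions of Theorems 5 and 6, it is lost at $k\asymp\sqrt N$.

The rate $\delta^*$ has a simple interpretation. With $N$ exact bands of $n/N$ eigenvalues, one would observe $N$ nearly Gaussian energies, of which $k$ are shifted upwards. This is the one-sided contamination model of Carpentier, Delattre, Roquain and Verzelen [5], and their minimax rate rescales to $\delta^*$. Our results show that this idealization gives the correct answer. Neither bound follows from [5]: polynomial filters leak, and an adaptive algorithm need not compute band energies at all.

Reading the noise level from the eigenvalues of a moment matrix goes back to Pisarenko [18]. Noise level estimation has also been studied for spiked covariances [6], graph signals of bounded variation [16] and known signal laws [19], without a budget of products. Our lower bound uses the reduction of adaptive algorithms to block Krylov methods due to Chewi, de Dios Pont, Li, Lu and Narayanan [7]; see also [1, 12]. In those works the spectrum is designed to be hard, whereas here it is prescribed.

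Section 2 introduces the model. The estimators are presented in Section 3 and the lower bounds in Section 4. Section 5 concludes, and Section 6 contains the proofs.

## 2. Fourier analysis with a budget of matrix–vector products

### 2.1 The estimation problem

Let $\mathcal L$ be a real symmetric matrix of size $n\ge2$, with spectrum $\lambda=(\lambda_1,\dots,\lambda_n)$ and orthonormal eigenvectors $\chi_j$. Remark 9 explains how the lower bounds transfer to graph Laplacians.

A signal $f$ is *$k$-sparse* if it is a sum of at most $k$ eigenvectors. We write $u_j=\chi_j^Tu$ for the Fourier coefficients of a vector $u$, and choose the eigenbasis so that at most $k$ of the $f_j$ are nonzero. The observation is

$$y=f+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}).$$

An *$N$-product estimator* reads $y$, chooses vectors $v_1,\dots,v_N$ one after another, receives each $\mathcal Lv_t$ exactly, and returns $\widehat\sigma>0$. Its choices may be adaptive and randomized, and its other computations are free.

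**Definition 1.** The minimax error $\mathcal R(\lambda,k,N)$ is the infimum of all $\delta$ for which some $N$-product estimator satisfies

$$\mathbb P\big(|\log(\widehat\sigma^2/\sigma^2)|\le\delta\big)\ge 3/4$$

for every $\mathcal L$ with spectrum $\lambda$, every $k$-sparse $f$ and every $\sigma>0$.

An estimator in this definition may know $\lambda$. Those constructed below do not.

Throughout, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $T_q$ is the Chebyshev polynomial of degree $q$. The constants $c,C>0$ are absolute unless a dependence is indicated.

### 2.2 Spread spectra

**Definition 2.** Let $I$ be a known interval containing the spectrum. The spectrum is *$\kappa$-spread at resolution $N$* if there is a set $J$ of at least $\kappa n$ indices such that every interval of length $|I|/N$ contains at most $n/N$ of the $\lambda_j$, $j\in J$.

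The remaining eigenvalues are unrestricted, so clusters and large multiplicities are allowed.

This condition follows from a bound on the entropy used in [10] to select a partition. Suppose that $n\ge3N$ and that the proportions of eigenvalues in $N$ equal subintervals have entropy at least $\log N-h$. By Markov's inequality, half of the eigenvalues lie in subintervals containing at most $e^{2h+1}n/N$ of them. Keeping up to $\lfloor n/(3N)\rfloor$ eigenvalues in each such subinterval gives $\kappa=e^{-2h-1}/12$.

### 2.3 Gram matrices of filtered signals

A space $\mathcal P$ of real polynomials is *admissible* if none of its nonzero elements vanishes on the whole spectrum. Given a basis $p_1,\dots,p_m$, put $\phi_j=(p_a(\lambda_j))_{a\le m}$ and

$$G_u=\big((p_a(\mathcal L)u)^Tp_b(\mathcal L)u\big)_{a,b\le m}=\sum_{j=1}^nu_j^2\,\phi_j\phi_j^T .$$

We also use this formula for complex $u$, without conjugation.

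If the degrees are at most $D$, computing $G_u$ for a real vector takes $D$ products. The identity $2T_aT_b=T_{a+b}+T_{|a-b|}$ reduces the remaining work in dimension $n$ to $O(D)$ inner products.

The *leverage* of $\lambda_j$ is

$$\pi_j=\max_{p\in\mathcal P\setminus\{0\}}\frac{p(\lambda_j)^2}{\operatorname{tr}p(\mathcal L)^2}.$$

These numbers lie in $[0,1]$ and sum to $m$. Hence $Q(\mathcal P):=\sum_j\pi_j^2$ lies between $m^2/n$ and $m$.

## 3. Estimators of the noise level

### 3.1 A trimmed mean of generalized eigenvalues

The polynomials that vanish at the frequencies of $f$ form a subspace of codimension at most $k$. On this subspace, $G_y$ only sees the noise. The signal can therefore move each eigenvalue by at most $k$ ranks, whatever its amplitude.

> **Algorithm 1.** *Input:* $y$ and an admissible space $\mathcal P$ of dimension $m$.
>
> 1. Draw $z\sim\mathcal N(0,\mathrm{Id})$ and compute $G_y$ and $G_z$.
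> 2. Let $\gamma_1\le\dots\le\gamma_m$ be the logarithms of the eigenvalues of $G_z^{-1}G_y$.
> 3. With $r=\lfloor m/4\rfloor$, return $\widehat\sigma_0^2=\exp\big(\frac1{m-2r}\sum_{i=r+1}^{m-r}\gamma_i\big)$.

**Theorem 3.** *For every $\mathcal L$, every admissible $\mathcal P$ of dimension $m$, and every $k$-sparse signal with $k\le m/8$,*

$$\mathbb E\left|\log\frac{\widehat\sigma_0^2}{\sigma^2}\right|\le C\,\frac{\sqrt{Q(\mathcal P)}}{m}\left(1+\frac k{\sqrt m}\right)\le C\left(\frac1{\sqrt m}+\frac km\right).$$

If $\mathcal L$ has more than $D$ distinct eigenvalues, one may take all polynomials of degree at most $D$. The algorithm then uses $2D$ products, and needs neither $k$, nor a partition, nor eigenvalue counts.

### 3.2 Choice of the filters

On a spread spectrum, one more random vector selects a space with nearly minimal $Q$. Rescale so that $I=[-1,1]$, and put $D=\lfloor N/3\rfloor$. Draw $x\sim\mathcal N(0,\mathrm{Id})$ and form $G_x$ in the basis $(1,\sqrt2T_1,\dots,\sqrt2T_D)$. Let $\mathcal P$ be spanned by its $m$ leading eigenvectors, and choose a basis of $\mathcal P$ in which $G_x=\mathrm{Id}$.

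**Proposition 4.** *For each $\kappa>0$ there is $c_1\in(0,1)$ with the following property. Suppose that the spectrum is $\kappa$-spread at resolution $N\ge3$, and set*

$$m=\lceil c_1N\rceil,\qquad \epsilon^2=\frac{2N}{c_1n},\qquad \rho=10\epsilon\sqrt{\log n}.$$

*If $\rho\le1/8$, then with probability at least $1-2n^{-5}$,*

$$\max_j|\phi_j|\le\epsilon\qquad\text{and}\qquad\Big\|\sum_j\phi_j\phi_j^T-\mathrm{Id}\Big\|\le4\rho. \tag{1}$$

On this event $Q(\mathcal P)\le2m\epsilon^2$. For $k\le m/8$, Algorithm 1 thus has error $O_\kappa(n^{-1/2}+k/\sqrt{nN})$.

### 3.3 The optimal rate

The logarithmic gain comes from the positivity of the signal's contribution. Following [5], we test candidate noise levels with a Chebyshev polynomial composed with an exponential.

The scalar bias correction of [5] is unavailable here, because the matrices $\phi_j\phi_j^T$ do not commute. We cancel the noise by adding imaginary noise, a device known from measurement error models [21]. An average over scales then controls the variance uniformly in the amplitudes.

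> **Algorithm 2.** *Input:* $y$, $k$, $N$, $\kappa$ and $I$. The absolute constants $C_1$ and $c_0$ are fixed in the proof.
>
> 1. Construct $\mathcal P$ as in Section 3.2 and run Algorithm 1.
> 2. Put $q=\lfloor c_0\log(k^2/m)\rfloor$. If $q<1$, return $\widehat\sigma_0^2$.
> 3. Set $h=C_1\epsilon k/m$, $\Delta=hq^{-3/2}$, $t=1/(\epsilon\sqrt q)$, and
> $$\psi(x)=\int_1^2T_q(2e^{-\tau tx}-1)\,d\tau.$$
> 4. Let $s$ be the largest number $e^{jh}$, $j\in\mathbb Z$, not exceeding $e^{-h}\widehat\sigma_0^2$. Define
> $$\Psi_s(v)=\operatorname{Re}\operatorname{tr}\psi\big(G_{y/\sqrt s+\mathrm iz}-v\,\mathrm{Id}\big).$$
> 5. Let $\widehat v$ be the smallest $v\in\Delta\mathbb Z\cap[0,7h]$ with $\Psi_s(v)\ge m+4k$, or $0$ if there is none. Return $\widehat\sigma^2=s(1+\widehat v)$.

The algorithm uses $3D\le N$ products. On a graph with edge set $\mathcal E$, it costs $O(N(n+|\mathcal E|))$ operations, plus computations on matrices of size at most $N$.

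**Theorem 5.** *For each $\kappa>0$ there are $c_\kappa,C_\kappa>0$ with the following property. Suppose that the spectrum is $\kappa$-spread at resolution $N$, that $1\le k\le c_\kappa N$, and that $N\le c_\kappa n/\log^4n$. Then, for every $k$-sparse $f$ and every $\sigma>0$, Algorithm 2 satisfies*

$$\mathbb P\big(|\log(\widehat\sigma^2/\sigma^2)|\le C_\kappa\,\delta^*(n,k,N)\big)\ge3/4.$$

## 4. Lower bounds for adaptive procedures

### 4.1 A bound for every spectrum

**Theorem 6.** *There are absolute constants $A,c>0$ such that, for every $\lambda\in\mathbb R^n$, if $1\le k\le2N$ and $n\ge(2N)^A$, then*

$$\mathcal R(\lambda,k,N)\ge c\,\delta^*(n,k,N).$$

The proof places the signal on the nodes of a positive quadrature rule supported by the spectrum. For the signals used there, any sequence of $N$ products can be approximately simulated from $4N+1$ independent Gaussian observations, one per node. The quadrature weights play the role of the band sizes in [10].

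When the assumptions of Theorems 5 and 6 both hold, we obtain

$$\mathcal R(\lambda,k,N)\asymp_\kappa\delta^*(n,k,N).$$

In that range, $\sqrt n\,\mathcal R$ stays bounded if and only if $k^2/N$ does.

### 4.2 Larger and smaller budgets

For a particular spread spectrum, the condition $n\ge(2N)^A$ can be removed. Thus Theorem 5 cannot be improved over its class of spectra, even for nearly linear budgets.

**Proposition 7.** *Let $\lambda$ consist of $N\ge2$ equally spaced points, each of multiplicity $n/N$. This spectrum is $1$-spread at resolution $N$ in its convex hull, and $\mathcal R(\lambda,k,N)\ge c\,\delta^*(n,k,N)$ for $1\le k\le N$.*

Here the obstruction comes from multiplicities, and it persists when $\mathcal L$ is known. The next result shows that a budget of order $k$ is necessary for any finite error.

**Proposition 8.** *If $k\ge2N+1$ and $\lambda$ has at least $(N+1)(2N+1)$ distinct values, then $\mathcal R(\lambda,k,N)=\infty$.*

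**Remark 9.** The hard instances become graph Laplacians after a translation. Let $M$ have spectrum $\lambda$, and let $V$ map $\mathbb R^n$ isometrically onto the orthogonal complement of the constants in $\mathbb R^{n+1}$. For $s>(n+1)\|M\|$, the matrix $V(M+s\,\mathrm{Id})V^T$ has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a weighted complete graph, and a product with it costs one product with $M$.

Adding to the signal a constant with Gaussian amplitude of arbitrarily large variance makes the extra coordinate uninformative. The lower bounds thus hold for these Laplacians, with one more vertex and one more frequency. Algorithm 2 applies to them on the orthogonal complement of the constants.

## 5. Conclusion and future works

On a spread spectrum, with $k\le c_\kappa N$ and $n$ polynomially large in $N$, a budget of $N$ products gives the same rate as $N$ ideal band energies. Leakage does not worsen this rate, and adaptivity does not improve it.

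Several questions remain open. The exponent $A$ given by our proof is large, and we do not know whether Theorem 6 holds for every spectrum up to linear budgets. The exact rate on spectra that are not spread is also unknown. Theorem 6 concerns access by products, and does not restrict algorithms that read the edges of a sparse graph. Finally, the analysis assumes exact arithmetic, and the estimators have not been evaluated numerically.

## 6. Proofs

### Proof of Theorem 3

By scaling, assume $\sigma=1$. The estimator does not depend on the basis of $\mathcal P$, so we take $\sum_j\phi_j\phi_j^T=\mathrm{Id}$. Then $\pi_j=|\phi_j|^2$ and

$$\mathbb E\|G_\xi-\mathrm{Id}\|_F^2=2Q. \tag{2}$$

The matrices $G_y,G_\xi,G_z$ are almost surely positive definite. Let $\gamma_i^0$ be the ordered log-eigenvalues of $G_z^{-1}G_\xi$, and put

$$U=\sum_{i=r+1}^{m-r}\gamma_i,\qquad U^0=\sum_{i=r+1}^{m-r}\gamma_i^0.$$

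*Effect of the signal.* The forms $G_y$ and $G_\xi$ agree on a subspace of codimension at most $k$. The min–max principle gives $\gamma^0_{i-k}\le\gamma_i\le\gamma^0_{i+k}$. With $a=r+1-k>m/8$, telescoping yields

$$|U-U^0|\le k\,(\gamma^0_{m+1-a}-\gamma^0_a).$$

Put $\Theta=\operatorname{tr}|\log G_\xi|+\operatorname{tr}|\log G_z|$. The two matrices together have fewer than $a$ log-eigenvalues of modulus greater than $\Theta/a$. On the orthogonal complement of the corresponding eigenvectors, the ratio of the two forms lies in $[e^{-2\Theta/a},e^{2\Theta/a}]$. Hence $|U-U^0|\le4k\Theta/a$.

For $x>0$ we have $|\log x|\le|x-1|\sqrt{g(x)}$, where $g(x)=(2+2\max(0,-\log x))^2$ is convex. Each eigenvalue of $G_\xi$ is a convex combination of the $\xi_j^2$, so Jensen's inequality gives $\operatorname{tr}g(G_\xi)\le\sum_j\pi_jg(\xi_j^2)$. By Cauchy–Schwarz and (2), $\mathbb E\Theta\le C\sqrt{mQ}$. Therefore

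$$\mathbb E|U-U^0|\le Ck\sqrt{Q/m}. \tag{3}$$

*Effect of the noise.* Exchanging $\xi$ and $z$ changes $U^0$ into $-U^0$, so $\mathbb EU^0=0$.

Regard the $\gamma_i^0$ as Lipschitz functions of the variables $\log\xi_j^2$ and $\log z_j^2$. Each is nondecreasing in $\log\xi_j^2$, and their sum is $\log\det G_\xi-\log\det G_z$. Thus, almost everywhere,

$$0\le\frac{\partial U^0}{\partial\log\xi_j^2}\le\widehat\pi_j:=\xi_j^2\,\phi_j^TG_\xi^{-1}\phi_j\le1.$$

Split $G_\xi^{-1}$ according to whether the eigenvalues of $G_\xi$ are at least $1/2$. This gives $\widehat\pi_j\le2\xi_j^2\pi_j+\pi_j'$, where $0\le\pi_j'\le1$ and $\sum_j\pi_j'$ is the number of eigenvalues below $1/2$. That number is at most $4\|G_\xi-\mathrm{Id}\|_F^2$. By (2), $\mathbb E\sum_j\widehat\pi_j^2\le40Q$. The same bound holds for $z$.

The law of $\log\xi_j^2$ is log-concave. Every log-concave law on the line satisfies a Poincaré inequality [3], and this inequality tensorizes. Hence $\operatorname{Var}U^0\le CQ$. Combine this with (3) and divide by $m-2r\ge m/2$. ∎

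### Proof of Proposition 4

We first record a concentration bound.

**Lemma 10.** *Let $\phi_1,\dots,\phi_n\in\mathbb R^m$, with $m\le n$, satisfy $|\phi_j|\le\epsilon$ and $\Sigma=\sum_j\phi_j\phi_j^T\preceq2\,\mathrm{Id}$. Let $\xi,z$ be independent standard Gaussian vectors. For $|u|\epsilon^2\le1/4$,*

$$\mathbb E\operatorname{tr}e^{u(G_\xi-\Sigma)}\le me^{4u^2\epsilon^2},\qquad \mathbb E\operatorname{tr}e^{u(G_\xi-G_z)}\le me^{8u^2\epsilon^2}.$$

*If $\rho=10\epsilon\sqrt{\log n}\le1$, then $\mathbb P(\|G_\xi-\Sigma\|>\rho)\le2n^{-5}$ and $\mathbb E\|G_\xi\|^2\le C$.*

*Proof.* Independent symmetric random matrices satisfy

$$\mathbb E\operatorname{tr}\exp\sum_jX_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{X_j}$$

by [22, Lemma 3.4]. Also $\log\mathbb Ee^{s(\xi_1^2-1)}\le2s^2$ for $|s|\le1/4$. This gives the first two bounds. The others follow from Markov's inequality with $u=\pm\rho/(8\epsilon^2)$ and $u=1/(4\epsilon^2)$, respectively. ∎

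Write $\mathbf t(x)=(1,\sqrt2T_1(x),\dots,\sqrt2T_D(x))$, and let $|p|_\circ$ be the norm of the coefficients of $p$ in this basis. Since $T_{2a}=2T_a^2-1$, we have $T_a^2+T_{2a}^2\ge1/4$. Thus $cN\le|\mathbf t(x)|^2\le N$ on $[-1,1]$.

We use the large sieve argument of [13]. Cut $[0,\pi]$ into $2N$ equal arcs and put $P(\theta)=p(\cos\theta)$. Then

$$\sum_{\text{arcs}}\max P^2\le\frac{2N}\pi\int_0^\pi P^2+2\int_0^\pi|PP'|\le5N|p|_\circ^2.$$

Each arc corresponds to at most $n/N$ indices in $J$. Hence $\sum_{j\in J}\mathbf t(\lambda_j)\mathbf t(\lambda_j)^T$ has norm at most $5n$ and trace at least $c\kappa nN$. For $c_1$ a small multiple of $\kappa$, it has at least $m$ eigenvalues no smaller than $\tau:=c_1n$. So does the sum $\Sigma^0$ over all indices.

Apply Lemma 10 to the vectors $(\Sigma^0+\tau\,\mathrm{Id})^{-1/2}\mathbf t(\lambda_j)$, and write $G_x(p)=|p(\mathcal L)x|^2$. With probability at least $1-2n^{-5}$, all polynomials of degree at most $D$ satisfy

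$$|G_x(p)-\operatorname{tr}p(\mathcal L)^2|\le\rho\big(\operatorname{tr}p(\mathcal L)^2+\tau|p|_\circ^2\big). \tag{4}$$

The $m$ leading eigenvalues of $G_x$ are then at least $\tau/2$. Thus $\tau|p|_\circ^2\le2G_x(p)$ on $\mathcal P$. Substitution in (4) gives first $\operatorname{tr}p(\mathcal L)^2\le2G_x(p)$, and then

$$|G_x(p)-\operatorname{tr}p(\mathcal L)^2|\le4\rho\,G_x(p).$$

Finally, $p(\lambda_j)^2\le N|p|_\circ^2\le\epsilon^2G_x(p)$. These are the two assertions of (1). ∎

### Proof of Theorem 5

*Step 1: the preliminary estimate.* Condition on a vector $x$ for which (1) holds. By Theorem 3, we can fix $C_1\ge10$ so that, with probability at least $0.95$,

$$|\log(\widehat\sigma_0^2/\sigma^2)|\le C_1\epsilon\max(k,\sqrt m)/m.$$

This proves the theorem when $q<1$. Assume now that $q\ge1$, so that $k\ge\sqrt m$ and $q\le c_0\log n$. For $c_0\le1$ and $c_\kappa$ small enough, $n$ is large and

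$$k\le m/C_1,\qquad h\le\epsilon,\qquad 20\rho q^{3/2}\le1,\qquad \epsilon\sqrt q\le1/32. \tag{5}$$

When the preliminary estimate succeeds, $s$ is one of the three numbers $e^{jh}$ in $(e^{-3h}\sigma^2,\sigma^2]$. We analyze each of these deterministic values and take a union bound at the end. Fix one of them, and write

$$\sigma^2=s(1+\eta),\qquad 0\le\eta\le4h,\qquad w=y/\sqrt s+\mathrm iz.$$

Write $T_q(2X-1)=\sum_\ell b_\ell X^\ell$. The coefficients alternate in sign, so $\sum_\ell|b_\ell|=T_q(3)\le6^q$. Since $T_q(1+x)\ge1+q^2x$ for $x\ge0$,

$$|\psi(x)|\le1\quad\text{and}\quad\psi(-x)\ge1+2tq^2x\qquad(x\ge0). \tag{6}$$

We also need a coupling. For $a\ge0$, the variable $|f_j+a\xi_j|$ stochastically dominates $a|\xi_j|$. For any $k$-sparse $f$, we can therefore couple $\xi$ with a standard Gaussian vector $\bar\xi$ so that

$$G_{f+a\xi}=a^2G_{\bar\xi}+P,\qquad P\succeq0,\quad\operatorname{rank}P\le k. \tag{7}$$

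*Step 2: the mean.* Fix $v\in[0,7h]$. The function $F(w)=\operatorname{tr}\psi(G_w-v\,\mathrm{Id})$ is entire on $\mathbb C^n$. The Hermitian part of $G_w$ is $G_{\operatorname{Re}w}-G_{\operatorname{Im}w}$. Hence $|F(w)|$ is bounded by a constant times $\exp(2\epsilon\sqrt q\,|\operatorname{Im}w|^2)$, which is integrable by (5).

In law, $w=\omega+\zeta$, where $\omega=f/\sqrt s+\sqrt\eta\,\xi'$, $\zeta=\xi''+\mathrm iz$, and $\xi',\xi'',z$ are independent standard Gaussian vectors. The law of $\zeta$ is invariant under multiplication by $e^{\mathrm i\theta}$. Averaging over $\theta$ and using the mean value property gives

$$\mathbb E\Psi_s(v)=\mathbb E\operatorname{tr}\psi(G_\omega-v\,\mathrm{Id}).$$

Write $G_\omega=\eta G_{\bar\xi}+P$ as in (7). By Lemma 10, (1) and (5), outside an event of probability $2n^{-5}$,

$$\|\eta G_{\bar\xi}-\eta\,\mathrm{Id}\|\le20h\rho\le\Delta.$$

When this holds, (6) gives the following.

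- If $v\le\eta-\Delta$, then $G_\omega-v\,\mathrm{Id}\succeq0$, and the trace is at most $m$.
- If $v\ge\eta+2\Delta$, then at least $m-k$ eigenvalues are at most $-\Delta$. Since $2tq^2\Delta=2C_1k/m$, the trace is at least $(m-k)(1+2C_1k/m)-k\ge m+8k$.

On the exceptional event we still have $G_\omega\succeq0$. The modulus of the trace is then at most $m6^qe^{2qtv}\le me^{Cq}$. For small $c_0$, it follows that

$$\mathbb E\Psi_s(v)\le m+k\ \text{ if }v\le\eta-\Delta,\qquad \mathbb E\Psi_s(v)\ge m+7k\ \text{ if }v\ge\eta+2\Delta. \tag{8}$$

*Step 3: the variance.* Put $E_u=e^{-uG_w}$. Then $F=mb_0+\sum_{\ell=1}^qb_\ell F_{\ell t}$, where

$$F_a=\frac1a\int_a^{2a}e^{uv}\operatorname{tr}E_u\,du.$$

In these integrals $a\ge1$, $u\epsilon\le2\sqrt q$ and $uv\le14\sqrt q$.

Let $H=G_y/s-G_z$ be the Hermitian part of $G_w$. We have

$$\partial_{w_j}\operatorname{tr}E_u=-2uw_j\,\phi_j^TE_u\phi_j,\qquad \sum_j|w_j|^2\phi_j\phi_j^T=H+2G_z.$$

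Using $|\phi_j^TE_u\phi_j|\le\epsilon|E_u\phi_j|$ and Jensen's inequality,

$$\sum_j|\partial_{w_j}F_a|^2\le\frac{e^{Cq}}a\int_a^{2a}\operatorname{tr}\big(E_u(H+2G_z)E_u^*\big)\,du.$$

The matrix $H$ contains the signal and may be arbitrarily large. Its contribution is, however, an exact derivative:

$$\operatorname{tr}(E_uHE_u^*)=-\tfrac12\tfrac d{du}\|E_u\|_F^2.$$

Consequently,

$$\sum_j|\partial_{w_j}F_a|^2\le e^{Cq}\left(\|E_a\|_F^2+\frac{\|G_z\|}a\int_a^{2a}\|E_u\|_F^2\,du\right). \tag{9}$$

Every square matrix satisfies $\|e^X\|_F\le\|e^{(X+X^*)/2}\|_F$ by [2, Theorem IX.3.1]. By (7), $H\succeq H_0:=G_{\bar\xi}-G_z$ for a standard Gaussian vector $\bar\xi$ independent of $z$. Monotonicity of the trace exponential and Lemma 10 give

$$\mathbb E\|E_u\|_F^4\le\mathbb E(\operatorname{tr}e^{-2uH_0})^2\le m\,\mathbb E\operatorname{tr}e^{-4uH_0}\le m^2e^{Cq}.$$

Since $\mathbb E\|G_z\|^2\le C$, the expectation of (9) is at most $me^{Cq}$.

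The real and imaginary parts of the $w_j$ are independent Gaussian variables of variance at most $2$. The Gaussian Poincaré inequality and $\sum_\ell|b_\ell|\le6^q$ now yield

$$\operatorname{Var}\Psi_s(v)\le me^{Cq}.$$

*Step 4: conclusion.* There are three values of $s$ and at most $8q^{3/2}$ values of $v$. By Chebyshev's inequality, the probability that some $\Psi_s(v)$ deviates from its mean by $3k$ or more is at most

$$me^{Cq}/k^2\le e^{(C-1/c_0)q}\le0.01$$

for small $c_0$. Otherwise, (8) gives $\eta-\Delta<\widehat v\le\eta+3\Delta$. The error is then at most $3\Delta\le C_\kappa\delta^*$. The total failure probability is below $1/4$. ∎

### Three lemmas for the lower bounds

The first lemma adapts the reduction of [7] to an additional input vector.

**Lemma 11.** *Let $\Lambda=\operatorname{diag}(\lambda)$, let $U$ be Haar distributed on $O(n)$, let $g_0$ be a random vector, and let $g_1,\dots,g_N$ be standard Gaussian vectors, all independent. The output of an $N$-product estimator on $\mathcal L=U\Lambda U^T$ and $y=Ug_0$ can be simulated from*

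$$\mathcal A=(g_a^T\Lambda^\ell g_b)_{0\le a\le b\le N,\ 0\le\ell\le2N}$$

*by a randomized rule that does not depend on the law of $g_0$.*

*Proof.* Reveal $U$ progressively. At each stage it is known on a subspace $W$, and is conditionally a uniform isometry from $W^\perp$ onto $(UW)^\perp$. Start with $W=\operatorname{span}(g_0)$, drawing $y$ uniformly on the sphere of radius $|g_0|$. Step $t$ has two parts.

First, if $v_t\notin UW$, normalize its component orthogonal to $UW$. The preimage of this vector is uniform on the unit sphere of $W^\perp$. Take that preimage to be the normalized projection of $g_t$ on $W^\perp$, and enlarge $W$.

Second, if $\Lambda U^Tv_t\notin W$, normalize its component orthogonal to $W$. Draw the image of this vector uniformly on the unit sphere of $(UW)^\perp$, using auxiliary randomness, and enlarge $W$ again. This determines $\mathcal Lv_t$.

By induction, after step $t$ the space $W$ has an orthonormal basis made of combinations of the $\Lambda^\ell g_a$ with $\ell,a\le t$. The coefficients, and the images of the basis under $U$, depend only on auxiliary randomness and on the entries of $\mathcal A$ with $a,b\le t$. In particular, $g_{t+1}$ is independent of the past, as the construction requires. ∎

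The second lemma is a total variation bound obtained with standard Malliavin–Stein tools [17]. We need its polynomial dependence on the dimension.

**Lemma 12.** *Let $g$ be a standard Gaussian vector, and let*

$$F_a=g^TQ_ag-\operatorname{tr}Q_a+l_a^Tg,\qquad 1\le a\le d,$$

*with $Q_a$ symmetric. Suppose that $\max_a\|Q_a\|\le\alpha$ and $\|\operatorname{Cov}F-\mathrm{Id}\|_F\le\alpha$. Then $d_{TV}(F,Z)\le Cd^2\alpha^{1/3}$ for $Z\sim\mathcal N(0,\mathrm{Id}_d)$.*

*Proof.* We may assume $\alpha\le1/4$, so that $2\|Q_a\|_F^2+|l_a|^2\le2$. Let $J$ be the Jacobian matrix of $F$, and set

$$K=JJ^T,\qquad \tau_{ab}=(Q_ag+l_a)^T(2Q_bg+l_b).$$

Then $\mathbb E\tau=\operatorname{Cov}F$ and $\operatorname{Cov}F\preceq\mathbb EK\preceq2\operatorname{Cov}F$. Each entry of $K$ or $\tau$ has variance at most

$$C\big(\|Q_aQ_b\|_F^2+|Q_al_b|^2+|Q_bl_a|^2\big)\le C\alpha^2.$$

Take $Z,Z'$ standard Gaussian, independent of each other and of $g$. Gaussian integration by parts gives

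$$\frac d{ds}\mathbb Eh(\sqrt sF+\sqrt{1-s}Z)=\tfrac12\mathbb E\big\langle\tau-\mathrm{Id},\nabla^2h(\sqrt sF+\sqrt{1-s}Z)\big\rangle.$$

Apply this to an indicator convolved with the law of $\eta Z'$, for which $\|\nabla^2h\|_F\le2d/\eta^2$. We obtain

$$d_{TV}(F+\eta Z',Z+\eta Z')\le Cd^2\alpha/\eta^2. \tag{10}$$

It remains to remove the smoothing. Let $\vartheta\in[0,1]$ be a smooth function of $\|K-\mathbb EK\|_F$, equal to $1$ below $1/8$ and to $0$ above $1/4$. Then $\mathbb E(1-\vartheta)\le Cd^2\alpha^2$. On its support, $\frac12\mathrm{Id}\preceq K\preceq3\,\mathrm{Id}$.

For a unit vector $e$, put $X=\vartheta J^TK^{-1}e$, so that $JX=\vartheta e$. Since $\sum_i\|\partial_iJ\|_F^2\le4d$, we have $|X|^2+\|\nabla X\|_F^2\le Cd$. For smooth $h$ with $|h|\le1$, integration by parts gives

$$|\mathbb E\,\vartheta\,\partial_eh(F)|=|\mathbb E\,h(F)(g^TX-\operatorname{div}X)|\le\big(\mathbb E|X|^2+\mathbb E\|\nabla X\|_F^2\big)^{1/2}\le C\sqrt d.$$

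Integrating this bound over translates of $h$ gives $d_{TV}(F,F+v)\le C\sqrt d\,|v|+Cd^2\alpha^2$. Hence

$$d_{TV}(F,F+\eta Z')\le Cd\eta+Cd^2\alpha^2.$$

Also $d_{TV}(Z,Z+\eta Z')\le\sqrt d\,\eta$. Combine these bounds with (10) and take $\eta=\alpha^{1/3}$. ∎

The third lemma is an explicit form of the moment matching method of [15, 4, 5].

**Lemma 13.** *Let $\Delta>0$, let $q\ge1$ be an integer, and put $p=eq^{3/2}\Delta$. There are random variables $V^0,V^1\in[0,\sqrt q+\Delta]$ with $\mathbb P(V^\iota\ne0)\le2p$ for $\iota=0,1$, such that, for an independent standard Gaussian $Z$,*

$$\chi^2\big(V^0+Z\,\big\|\,\Delta+V^1+Z\big)\le Cp^2e^{-q}.$$

*Proof.* If $p>1$, take $V^0=\Delta$ and $V^1=0$. Otherwise put $B=\sqrt q/e$, so that $p=q^2\Delta/B$, and let

$$x_l=\tfrac B2(1-\cos(l\pi/q)),\qquad 0\le l\le q.$$

Let $w_l$ be the value at $-\Delta$ of the Lagrange basis polynomial at $x_l$. Then $w_l$ has sign $(-1)^l$, $w_0\ge1$ and $\sum_lw_l=1$. Interpolating $T_q(1-2x/B)$ gives

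$$T:=\sum_l|w_l|=T_q(1+2\Delta/B)\le\cosh(2\sqrt p)\le1+3p.$$

Define two probability measures by

$$\Pi_0=\frac2{T+1}\Big(\delta_{-\Delta}+\sum_{l\text{ odd}}|w_l|\delta_{x_l}\Big),\qquad \Pi_1=\frac2{T+1}\sum_{l\text{ even}}w_l\delta_{x_l}.$$

Let $V^0-\Delta\sim\Pi_0$ and $V^1\sim\Pi_1$. Each variable vanishes with probability at least $2/(T+1)\ge1-2p$.

Let $\mu_\ell$ be the $\ell$-th moment of $\Pi_0-\Pi_1$. Lagrange interpolation gives $\mu_\ell=0$ for $\ell\le q$. For $\ell>q$,

$$|\mu_\ell|\le\Delta^\ell+(T-1)B^\ell\le4pB^\ell.$$

If $\varphi$ is the standard Gaussian density, then $\Pi_1*\varphi\ge\varphi/3$. The Hermite expansion therefore bounds the divergence by

$$3\sum_{\ell>q}\frac{\mu_\ell^2}{\ell!}\le48p^2\sum_{\ell>q}\Big(\frac{eB^2}\ell\Big)^\ell\le Cp^2e^{-q}.\qquad∎$$

### Proof of Theorem 6

Taking $f=0$ and comparing the variances $1$ and $1+c/\sqrt n$ gives $\mathcal R\ge c/\sqrt n$. For the other term of $\delta^*$, set

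$$q=\lceil\log(e+k^2/N)\rceil,\qquad \delta=\frac{c_2k}{q^{3/2}\sqrt{nN}},\qquad \varrho=(2N)^{-A/2},$$

where $c_2$ is a small absolute constant. We construct two hypotheses $\iota=0,1$, with $\sigma^2=1+\iota\delta$, under which the arrays of Lemma 11 are close.

*Step 1: reweighting and quadrature.* Let $\mathbf m_j=(1,\lambda_j,\dots,\lambda_j^{2N})$. We use the reweighting theorem of Cohen, Lee, Musco, Musco, Peng and Sidford [8, Lemma 1]. For arbitrary vectors $\mathbf m_j\in\mathbb R^{2N+1}$, it provides weights $a_j\in[0,1]$ such that

$$a_j^2\,\mathbf m_j^T\Sigma^+\mathbf m_j\le\varrho\ \text{ for all }j,\qquad\text{where }\Sigma=\sum_ja_j^2\mathbf m_j\mathbf m_j^T,$$

and such that $\mathcal H=\{j:a_j\ne1\}$ has at most $(2N+1)/\varrho$ elements.

Work in the range of $\Sigma$. For $a_j>0$, put $\mathbf u_j=\Sigma^{-1/2}\mathbf m_j$. Then

$$\sum_{a_j>0}a_j^2\mathbf u_j\mathbf u_j^T=\mathrm{Id},\qquad a_j^2|\mathbf u_j|^2\le\varrho. \tag{11}$$

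By Carathéodory's theorem for cones, there are a set $S$ disjoint from $\mathcal H$, with $|S|\le4N+1$, and weights $\beta_i>0$ such that

$$\sum_{j\notin\mathcal H}p(\lambda_j)=\sum_{i\in S}\beta_ip(\lambda_i)\qquad\text{whenever }\deg p\le4N.$$

In particular,

$$\sum_{i\in S}\beta_i\le n,\qquad\sum_{i\in S}\beta_i\mathbf u_i=\sum_{j\notin\mathcal H}\mathbf u_j,\qquad\sum_{i\in S}\beta_i\mathbf u_i\mathbf u_i^T\preceq\mathrm{Id}. \tag{12}$$

*Step 2: the priors.* For $i\in S$, put $\Delta_i=\delta\sqrt{\beta_i}$ and draw independent variables $V_i^\iota$ from Lemma 13, with parameters $p_i=eq^{3/2}\Delta_i$. Under hypothesis $\iota$, the Fourier coefficients of the signal are

$$f_i=(\sqrt{\beta_i}\,V_i^\iota)^{1/2}\ \text{ for }i\in S,\qquad f_j=0\ \text{ for }j\notin S.$$

The eigenbasis is Haar distributed, so Lemma 11 applies with $g_0=(f_j+\sigma\xi_j)_j$.

By Cauchy–Schwarz and (12),

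$$\sum_i2p_i\le2eq^{3/2}\delta\sqrt{5Nn}\le k/100$$

for small $c_2$. The signal is thus $k$-sparse with probability at least $0.99$.

Consider the auxiliary observations

$$Y_i=\iota\Delta_i+V_i^\iota+Z_i,\qquad i\in S, \tag{13}$$

with independent standard Gaussian $Z_i$. We have $\sum_ip_i^2e^{-q}\le e^2c_2^2(k^2/N)e^{-q}\le e^2c_2^2$. By Lemma 13 and tensorization of the $\chi^2$-divergence, the two laws of $Y$ are within $0.05$ in total variation for small $c_2$. It remains to simulate $\mathcal A$ approximately from $Y$.

*Step 3: a conditional normal approximation.* Let $\mathbf g_j\in\mathbb R^{N+1}$ collect the $j$-th coordinates of $g_0,\dots,g_N$. We identify $\mathcal A$ with $\sum_j\mathbf m_j\otimes\mathbf g_j\mathbf g_j^T$.

Under hypothesis $1$, change the noise variance on $\mathcal H$ from $1+\delta$ to $1$. This costs at most $C\delta\sqrt{|\mathcal H|}$ in total variation. Under both hypotheses we can then write

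$$\mathbf g_j=\mu_j+s_jR_j\mathbf g_j'',\qquad s_j^2=1-\sqrt{1-a_j^2}\le a_j^2,$$

with independent standard Gaussian vectors $\mathbf g_j',\mathbf g_j''$ and the following choices.

- For $j\in\mathcal H$, take $\mu_j=\sqrt{1-s_j^2}\,\mathbf g_j'$ and $R_j=\mathrm{Id}$.
- For $j\notin\mathcal H$, take $\mu_j=(f_j,0,\dots,0)$ and $R_j=\operatorname{diag}(\sigma,1,\dots,1)$. Here $s_j=1$.

Condition on $\mu=(\mu_j)_j$. The terms with $a_j=0$ become deterministic. Put

$$F=\frac1{\sqrt2}\sum_{a_j>0}\mathbf u_j\otimes\big(\mathbf g_j\mathbf g_j^T-\mathbb E[\mathbf g_j\mathbf g_j^T\mid\mu]\big).$$

Equip symmetric matrices with the Frobenius inner product, and use a product orthonormal basis. Then $F$ has the form required in Lemma 12, with $d\le(2N+1)^3$. Its matrices $Q_a$ are block diagonal, and (11) gives $\|Q_a\|\le2\sqrt\varrho$.

The conditional covariance of $F$ is $\sum_j\mathbf u_j\mathbf u_j^T\otimes\mathcal C_j$. Here $\mathcal C_j$ is the quadratic form on symmetric matrices given by

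$$\mathcal C_j(M)=s_j^4\|R_jMR_j\|_F^2+2s_j^2|R_jM\mu_j|^2.$$

For $j\in\mathcal H$, the choice of $s_j$ gives

$$\mathbb E\,\mathcal C_j(M)=(2s_j^2-s_j^4)\|M\|_F^2=a_j^2\|M\|_F^2.$$

By independence, the contribution of these indices to any entry of the covariance has variance at most $C\sum_j(a_j^2|\mathbf u_j|^2)^2\le CN\varrho$.

For $j\notin\mathcal H$, we have $|\mathcal C_j(M)-\|M\|_F^2|\le C(\delta+f_j^2)\|M\|_F^2$. Moreover, (12) implies $\beta_i|\mathbf u_i|^2\le1$, so

$$f_i^2|\mathbf u_i|^2\le(\sqrt{q\beta_i}+\delta\beta_i)|\mathbf u_i|^2\le\sqrt{q\varrho}+\delta\qquad(i\in S).$$

In view of (11), each entry of $\operatorname{Cov}(F\mid\mu)-\mathrm{Id}$ has expected modulus at most $CN(\sqrt{q\varrho}+\delta)$. Apply Lemma 12 conditionally, and then Jensen's inequality. We may replace $F$ by a standard Gaussian vector independent of $\mu$. The total cost of the two replacements is at most

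$$C\delta\sqrt{N/\varrho}+Cd^2\big(d^2N(\sqrt{q\varrho}+\delta)\big)^{1/3}.$$

We have $q\le C\log(2N)$ and $\delta\le\sqrt{N/n}\le\sqrt N\varrho$. For a sufficiently large absolute constant $A$, this cost is below $0.02$ under each hypothesis.

*Step 4: reduction to independent observations.* The vectors $\mu_j$, $j\in\mathcal H$, are independent of the signal and have the same law under both hypotheses. The signal and the noise level affect only the $(0,0)$ matrix entry of the conditional mean.

After the replacements, the array is therefore a fixed function of variables whose law does not depend on $\iota$, and of the independent vector

$$X=\iota\delta\sum_{j\notin\mathcal H}\mathbf u_j+\sum_{i\in S}f_i^2\mathbf u_i+\sqrt2Z=\sum_{i\in S}\sqrt{\beta_i}\,(\iota\Delta_i+V_i^\iota)\,\mathbf u_i+\sqrt2Z,$$

where $Z$ is standard Gaussian. By (12), $X$ can be simulated from (13). Indeed, it suffices to add to $\sum_i\sqrt{\beta_i}Y_i\mathbf u_i$ an independent Gaussian vector with covariance $2\,\mathrm{Id}-\sum_i\beta_i\mathbf u_i\mathbf u_i^T$.

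The two original laws of $\mathcal A$ are thus within $0.09$ in total variation. By Lemma 11, so are the two laws of any $N$-product estimator.

An estimator achieving error $\delta/5$ in Definition 1 would test the hypotheses with both error probabilities at most $0.26$. This requires a total variation distance of at least $0.48$. Hence $\mathcal R\ge\delta/5$. ∎

### Proof of Proposition 7

An interval of length $|I|/N$ contains at most one of the points, so the spectrum is $1$-spread. The term $n^{-1/2}$ is obtained as before. Keep $q$ and $\delta$ from the previous proof, and put

$$b=n/N,\qquad B=\sqrt q/e,\qquad p=eq^{3/2}\delta\sqrt b=ec_2k/N.$$

We use independent priors in the $N$ eigenspaces, each identified with $\mathbb R^b$.

For $v\ge0$, let $P_v$ be the law of a standard Gaussian vector plus an independent, uniformly oriented vector of squared norm $\sqrt{2b}\,v$. We use the classical Laguerre expansion of the noncentral $\chi^2$ law. In the orthonormal Laguerre basis of radial functions, $dP_v/dP_0$ has coefficients $\nu_\ell v^\ell$, where

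$$\nu_\ell^2=\frac{(b/2)^\ell}{\ell!\,(b/2)_\ell}\le\frac1{\ell!}$$

and $(x)_\ell$ is the rising factorial.

Let $\Gamma_b\sim\chi^2(b)$. For $s>0$, the law $\mathcal N(0,(1+s)\mathrm{Id})$ is the mixture of the $P_v$ with $v=s\Gamma_b/\sqrt{2b}$. Its Laguerre coefficients are polynomials in $s$, so their formula extends to $s=-\delta$. Thus $P_-=\mathcal N(0,(1-\delta)\mathrm{Id})$ has coefficients $\nu_\ell\,\mathbb E(-\Delta)^\ell$, with $\Delta=\delta\Gamma_b/\sqrt{2b}$. Their squares are

$$\delta^{2\ell}(b/2)_\ell/\ell!\le(\delta^2b)^\ell\le p^{2\ell}.$$

Repeat the construction of Lemma 13, replacing each $w_l$ by its expectation over $\Delta$. The signs and the bound $w_0\ge1$ are preserved. Convexity of $x\mapsto\cosh(2\sqrt x)$ gives

$$T\le\mathbb E\cosh\big(2\sqrt{p\Gamma_b/b}\big)\le1+p(e^2-1)\le1+7p.$$

Consider the laws

$$\frac2{T+1}\Big(P_-+\sum_{l\text{ odd}}|w_l|P_{x_l}\Big)\qquad\text{and}\qquad\frac2{T+1}\sum_{l\text{ even}}w_lP_{x_l}.$$

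The second is an observation with noise variance $1$. The first is an observation with noise variance $1-\delta$, because the excess Gaussian part of each $P_{x_l}$ can be included in the signal. In both cases the signal is nonzero with probability at most $4p$, and is then a single eigenvector.

The Laguerre coefficients of the two laws agree up to order $q$. As in Lemma 13, their $\chi^2$-divergence is at most

$$C\sum_{\ell>q}\Big(p^{2\ell}+\frac{p^2B^{2\ell}}{\ell!}\Big)\le Cp^2e^{-q}.$$

Finally, $4Np\le k/100$ and $Np^2e^{-q}\le e^2c_2^2$. The testing argument of Theorem 6 applies. ∎

### Proof of Proposition 8

Choose disjoint index sets $S_0,\dots,S_N$, each carrying $2N+1$ distinct eigenvalues. Let the $f_j$, $j\in S_0$, be independent standard Gaussian variables, and let the other coefficients vanish. With a Haar eigenbasis, Lemma 11 applies. Its array $\mathcal A_\sigma$ is a polynomial in $\sigma$ and in the Gaussian vector $(f,\xi,g_1,\dots,g_N)$.

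Consider $\sigma=0$ and the point where $g_a=\mathbf 1_{S_a}$ for $0\le a\le N$. For $a\le b$, perturbing $g_b$ on $S_a$ changes, to first order, only the entries $g_a^T\Lambda^\ell g_b$. It changes them through an invertible Vandermonde matrix. The differential of $\mathcal A_0$ is thus onto at this point. Being polynomial, it is onto almost everywhere.

Near any point where the differential is onto, append suitable coordinates to $\mathcal A_\sigma$. For small $\sigma$, this gives a local diffeomorphism depending continuously on $\sigma$ in the $C^1$ topology. By change of variables, the image of a continuous density with sufficiently small compact support converges in total variation as $\sigma\to0$. A finite partition of unity covers all but an arbitrarily small part of the Gaussian mass. Therefore $d_{TV}(\mathcal A_\sigma,\mathcal A_0)\to0$.

For any fixed $\delta>0$, the noise levels $\sigma$ and $e^{-2\delta}\sigma$ thus become indistinguishable as $\sigma\to0$. No estimator achieves error $\delta$ under both. ∎

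## References

[1] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

[5] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 49, 2021. arXiv:1809.08330.

[6] D. Chételat and M. T. Wells. Noise estimation in the spiked covariance model. arXiv:1408.6440, 2014.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

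[9] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 49, 2021. arXiv:1802.04230.

[10] B. de Loynes, F. Navarro and B. Olivier. Localized Fourier analysis for graph signal processing. arXiv:1906.04529, 2019.

[11] B. de Loynes, F. Navarro and B. Olivier. Data-driven thresholding in denoising with spectral graph wavelet transform. *J. Comput. Appl. Math.*, 389, 2021.

[12] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[13] P. X. Gallagher. The large sieve. *Mathematika*, 14, 1967.

[14] D. K. Hammond, P. Vandergheynst and R. Gribonval. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.*, 30, 2011.

[15] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

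[16] O. H. Madrid Padilla. Variance estimation in graphs with the fused lasso. arXiv:2207.12638, 2022.

[17] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[18] V. F. Pisarenko. The retrieval of harmonics from a covariance function. *Geophys. J. R. Astron. Soc.*, 33, 1973.

[19] Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.

[20] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega and P. Vandergheynst. The emerging field of signal processing on graphs. *IEEE Signal Process. Mag.*, 30, 2013.

[21] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
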